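\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}

\title{Bumps near a saddle-node in Heaviside neural fields:\\ A short proof of the corrected amplitude equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kilpatrick derived, by a formal expansion, a quadratic amplitude equation for neural field bumps near a saddle-node bifurcation. We give an elementary proof with an error bound. We assume a Heaviside firing rate, a Lipschitz Mexican hat kernel that is $C^2$ near its simple zero, additive noise that is $C^1$ in space, and initial data near the critical bump. After the filtered noise is subtracted, the bump edges obey Amari's interface equation up to a controlled remainder, and one Taylor expansion gives the result. Two constants in the original statement must be corrected: the quadratic coefficient is twice as large, and at distance $\ve^2$ from the bifurcation, noise enters at amplitude $\ve^{3/2}$ rather than $\ve^{5/2}$. We deduce the deterministic bottleneck time, the limit law of the stochastic one, and the limit of its mean over any polynomially long observation window. For smooth firing rates we prove the noise-free equation under a spectral gap assumption.
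\end{abstract}

\section{Introduction}

Neural fields describe the average activity of spatially organized networks of neurons. Their localized stationary solutions, or bumps, are a standard model of working memory. As the firing threshold rises, a wide stable bump and a narrow unstable bump merge and disappear \cite{amari}. Close to this saddle-node, activity lingers near the critical bump, and weak noise has a large effect on how long it stays. Kilpatrick \cite{ghost} described this bottleneck by a scalar amplitude equation. Our aim is to prove that description by a shorter route.

The model is
\begin{equation}\label{field}
\d u(x,t)=\Big[-u(x,t)+\int_\Omega w(x-y)H(u(y,t)-\theta)\,\d y\Big]\d t+\sigma\,\d B(x,t),
\end{equation}
where $H$ is the indicator of $[0,\infty)$. The domain $\Omega$ is the line, an interval $[-x_\infty,x_\infty]$, or a ring of length $2x_\infty$. The kernel $w$ is even and Lipschitz. On the ring it is periodic, and on the line $w,w'\in L^1$. We assume that for some $a>0$ with $2a<x_\infty$:
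\begin{itemize}
\item[(i)] $w_0:=w(0)>0$, $w$ is nonincreasing on $[0,2a]$, and $w(2a)=0$;
\item[(ii)] $w\le0$ at distances greater than $2a$;
\item[(iii)] $w$ is $C^2$ near $2a$, and $w'(2a)<0$.
\end{itemize}
This covers the three kernels considered in \cite{ghost}: the difference of Gaussians, the cosine, and $(1-|x|)\e^{-|x|}$. With $W(x)=\int_0^xw$, the critical threshold, the critical bump, and its even and odd modes are
\[
\theta_c=W(2a),\qquad U(x)=\int_{-a}^aw(x-y)\,\d y,\qquad \psi_{e,o}(x)=\frac{w(x-a)\pm w(x+a)}{w_0}.
\]
The noise has covariance $\E B(x,t)B(y,s)=C(x-y)\min(t,s)$. No regularity is specified for it in \cite{ghost}. We assume that on compact sets $B$ is a Wiener process with values in $C^1$, as it is for cosine or Gaussian $C$. On the line with $\sigma>0$, we also assume that $|w|+|w'|$ is bounded by an integrable nonincreasing function of $|x|$.

Write $\|g\|=\sup|g|+\sup|g'|$. Fix $\mu,A_0\in\R$ and set
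\[
\theta=\theta_c+\mu\ve^2,\qquad \sigma=\nu\ve^{3/2},\qquad \tau=\ve t,
\]
where $\nu\ge0$ may depend on $\ve$ but stays bounded. We take nonrandom initial data $u_0\in C^1$ with
\begin{equation}\label{init}
\|u_0-U\|=O(\ve),\qquad \sup|u_0-U-\ve A_0\psi_e|=O(\ve^2).
\end{equation}
The basic example is $u_0=U$, $A_0=0$. The processes
\[
B_{e,o}(\tau)=\tfrac12\sqrt\ve\,[B(a,\tau/\ve)\pm B(-a,\tau/\ve)]
\]
are independent Brownian motions with variances $D_{e,o}\tau$, where $D_{e,o}=[C(0)\pm C(2a)]/2$. The amplitude equation is
\begin{equation}\label{amp}
\d A=-(\mu+\kappa A^2)\,\d\tau+\nu\,\d B_e,\qquad A(0)=A_0,\qquad \kappa=\frac{2|w'(2a)|}{w_0^2}.
\end{equation}

\begin{theorem}\label{main}
Under these assumptions, let $u$ be any solution of \eqref{field}, and fix $T,N\ge1$ and $M>|A_0|$. For small $\ve$, with probability at least $1-\ve^N$ (surely if $\sigma=0$),
\begin{equation}\label{approx}
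u(x,\tau/\ve)=U(x)+\ve A(\tau)\psi_e(x)+\ve\nu B_o(\tau)\psi_o(x)+O\big(\ve^2+\sigma|\ln\ve|^{1/2}\big).
\end{equation}
This holds with a nonrandom constant for all $x\in\Omega$ and all $\tau\le T$ up to the first time $|A|+\nu|B_o|$ reaches $M$. On the line with $\sigma>0$, $x$ is restricted to an arbitrary fixed bounded interval. If $u_0=U$, the midpoint $\Delta$ of the two bump edges also satisfies
\begin{equation}\label{wander}
w_0\Delta(\tau/\ve)=\ve\nu B_o(\tau)+O\big(\sigma|\ln\ve|^{1/2}\big).
\end{equation}
\end{theorem}

This is the main result of \cite{ghost} with two corrections. (We refer throughout to the arXiv version.) That paper has $\kappa/2$ in place of $\kappa$, and it obtains noise of order one in \eqref{amp} from $\sigma=\ve^{5/2}$. With those constants the statement is false, as we check directly in sections \ref{sn} and \ref{samp}. Theorem \ref{main} includes $\sigma=\ve^{5/2}$ as the case $\nu=\ve$.

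We follow the edges of the bump, an idea due to Amari \cite{amari} and developed in \cite{csb,fk}. The closest earlier work is that of Krishnan, Poll and Kilpatrick \cite{kpk}. They obtain stochastic edge equations formally, by freezing the slopes at the edges and discarding It\^o terms. We instead follow the edges of the field minus its Ornstein--Uhlenbeck part. Such a subtraction is standard for additive noise \cite{dpz}. Here it makes the edges differentiable in time, so a single calculus estimate, Proposition \ref{core}, handles both the deterministic field (section \ref{det}) and the stochastic one (section \ref{stoch}).

\section{Slow passage in the deterministic field}\label{det}

We understand \eqref{field} in its integrated form. A solution is a measurable $u=v+z$ with
\begin{equation}\label{duh}
v(t)=\e^{-t}u_0+\int_0^t\e^{-(t-s)}\,w*H(u(s)-\theta)\,\d s
\end{equation}
and $z(t)=\sigma\int_0^t\e^{-(t-s)}\d B(s)$. In this section we let $z$ be any continuous path in $C^1$ with $z(0)=0$, and we put
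\[
\xi(t)=z(t)+\int_0^tz(s)\,\d s.
\]
The noise-free field has $z=0$, and the stochastic field has $\xi=\sigma B$. Since $w*H(u-\theta)$ is bounded in $C^1$, the paths $v$ and $u$ are continuous in $C^1$.

\subsection{Bumps and their edges}

For $h=(h_-,h_+)$, the input generated by the active interval $[-a-h_-,a+h_+]$ is
\[
\Phi_h(x)=W(x+a+h_-)-W(x-a-h_+).
\]
Thus $\Phi_0=U$. Because $w$ is bounded, Lipschitz and even,
\begin{equation}\label{phi}
\|\Phi_h-\Phi_k\|=O(|h-k|),\qquad \Phi_h\big(\pm(a+h_\pm)\big)=W(2a+h_++h_-).
\end{equation}

To locate the threshold crossings of $U$, replace $w$ in its definition by $w^+=\max(w,0)$. The resulting even function dominates $U$ and equals $U$ on $[-a,a]$. Its derivative $w^+(x+a)-w^+(x-a)$ is nonpositive for $0\le x<x_\infty$ and equals $-w_0$ at $a$. So, outside any neighborhood of $\pm a$, the difference $U-\theta_c$ is bounded away from zero. It is positive for $|x|<a$ and negative for $|x|>a$. Near $\pm a$ we have $U'(x)=\mp w_0+O(|x\mp a|)$.

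It follows that there is $\rho_0>0$ with the following property. If $\|g-U\|$ and $|\theta-\theta_c|$ are at most $\rho\le\rho_0$, then $\{g\ge\theta\}$ is a single interval $[-a-h_-,a+h_+]$. Moreover $g'=\mp w_0+O(\rho)$ within distance $O(\rho)$ of $\pm a$, and the mean value theorem gives
\begin{equation}\label{edge}
|h_\pm|\le\frac2{w_0}|g(\pm a)-\theta|,\qquad w_0h_\pm=g(\pm a)-\theta+O(\rho^2).
\end{equation}
We call $h$ the edge displacement of $g$. It is Lipschitz in $g$, so by \eqref{phi} and Picard's theorem, \eqref{duh} has a unique solution as long as $\|u-U\|<\rho_0$. Outside this regime we take a solution as given, as in \cite{ghost}, and we do not need uniqueness.

\subsection{Edge motion near the saddle-node}\label{sn}

We measure the amplitudes of the two modes directly from the field, by
\[
p_\pm(t)=u(\pm a,t)-\theta_c,\qquad A_{e,o}(\ve t)=\frac{p_+(t)\pm p_-(t)}{2\ve}.
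\]
The rest of the field is $u-U-\ve A_e\psi_e-\ve A_o\psi_o=Q(u-U)$, where
\[
Qg(x)=g(x)-[g(a)w(x-a)+g(-a)w(x+a)]/w_0 .
\]

\begin{proposition}\label{core}
Let $0\le\zeta\le r$ with $r$ sufficiently small, $|\theta-\theta_c|\le r^2$ and $\|u_0-U\|\le r$. Suppose $\|z\|\le\zeta$ and $|p_\pm|\le r$ on $[0,t_1]$. Then on this interval $\|u-U\|=O(r)$, and
\begin{align}
p_\pm(t)&=p_\pm(0)-\int_0^t\Big[\theta-\theta_c+\kappa\Big(\frac{p_++p_-}2\Big)^2\Big]\d s+\xi(\pm a,t)+O(r^2+tr^3+tr\zeta),\label{peq}\\
Q(u-U)&=\e^{-t}Q(u_0-U)+O(r^2+\zeta)\quad\text{uniformly in }x.\label{qeq}
\end{align}
The constants depend only on $w$ and $\Omega$.
\end{proposition}

\begin{proof}
\emph{The field remains a bump.} While $\|u-U\|\le\rho_0$, the edge displacement $h(t)$ of $u$ satisfies $|h_\pm|\le4r/w_0$ by \eqref{edge}, and \eqref{duh} reads
\begin{equation}\label{avg}
v(t)-U=\e^{-t}(u_0-U)+\int_0^t\e^{-(t-s)}(\Phi_{h(s)}-U)\,\d s.
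\end{equation}
By \eqref{phi}, $\|v-U\|$ and $\|u-U\|$ are $O(r)$. For small $r$ the bound $\rho_0$ is therefore never reached. Next,
\[
\Phi_h-U=h_+w(x-a)+h_-w(x+a)+O(r^2),
\]
and $Q$ annihilates $w(x\mp a)$ because $w(2a)=0$. Applying $Q$ to \eqref{avg} and adding $Qz=O(\zeta)$ proves \eqref{qeq}.

\emph{The forcing shifts the edges.} Let $k(t)=O(r)$ be the edge displacement of $v$. Write $x_\pm=\pm(a+k_\pm)$ and $y_\pm=\pm(a+h_\pm)$ for the edges of $v$ and $u$. From $v(x_\pm)=\theta=v(y_\pm)+z(y_\pm)$ and the mean value theorem,
\begin{equation}\label{shift}
w_0(h_\pm-k_\pm)=z(\pm a,t)+O(r\zeta).
\end{equation}
Now $\Phi_h(x_\pm)-\Phi_k(x_\pm)$ is the integral of $w(x_\pm-y)$ over two short intervals, of signed lengths $h_+-k_+$ and $h_--k_-$. The integrand is $w_0+O(r)$ on the near interval and $w(2a)+O(r)=O(r)$ on the far one. Hence
\[
\Phi_h(x_\pm)-\Phi_k(x_\pm)=z(\pm a,t)+O(r\zeta).
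\]

\emph{The edges of $v$ obey Amari's equation.} Since $v_t=-v+\Phi_{h(t)}$ is continuous, $k$ is $C^1$ by the implicit function theorem. Put $\gamma_\pm=|v_x(x_\pm,t)|=w_0+O(r)$. Differentiating $v(x_\pm(t),t)=\theta$ and using \eqref{phi} gives
\begin{equation}\label{amari}
\gamma_\pm\dot k_\pm=\Phi_h(x_\pm)-\theta=W(2a+k_++k_-)-\theta+z(\pm a,t)+O(r\zeta).
\end{equation}
Taylor's formula gives $W(2a+s)=\theta_c-\frac12|w'(2a)|s^2+O(|s|^3)$. In particular the right side of \eqref{amari} is $O(r^2+\zeta)$, and so
\[
w_0\dot k_\pm=-(\theta-\theta_c)-\tfrac12|w'(2a)|(k_++k_-)^2+z(\pm a,t)+O(r^3+r\zeta).
\]
Integrate in time and substitute $w_0k_\pm=p_\pm-z(\pm a,t)+O(r^2)$, which is \eqref{edge} for $v$. The result is \eqref{peq}.
\end{proof}

We now pass to slow time. Let $\xi_{e,o}(\tau)=[\xi(a,\tau/\ve)\pm\xi(-a,\tau/\ve)]/(2\ve)$. Take $r=L\ve$, with $L\ge1$ large enough that $L^2\ge|\mu|$ and $\|u_0-U\|\le r$. Suppose $\zeta\le r$ and $r$ is small. For $\tau\le T$, as long as $|A_e|+|A_o|\le L$, adding and subtracting the two equations \eqref{peq} gives
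\begin{equation}\label{slow}
\begin{gathered}
A_e(\tau)=A_0-\int_0^\tau(\mu+\kappa A_e^2)\,\d s+\xi_e(\tau)+R_e(\tau),\qquad A_o(\tau)=\xi_o(\tau)+R_o(\tau),\\
|R_e|+|R_o|\le KT(\ve L^3+L\zeta/\ve).
\end{gathered}
\end{equation}
Here $K$ is independent of $\ve$, $L$ and $T\ge1$.

Let $A$ solve the first equation with $R_e=0$, and consider times before $|A|+|\xi_o|$ reaches $M$. Fix $T$ and $L\ge M+1$, and suppose $\zeta=o(\ve)$. Gronwall's inequality gives
\[
|A_e-A|+|A_o-\xi_o|=O(\ve+\zeta/\ve).
\]
This is less than $1$ for small $\ve$, so $|A_e|+|A_o|$ does not reach $L$. By \eqref{qeq} and \eqref{init},
\begin{equation}\label{path}
u=U+\ve A\psi_e+\ve\xi_o\psi_o+O(\ve^2+\zeta).
\end{equation}
Taking $z=0$ proves \eqref{approx} for $\sigma=0$. In this case \eqref{wander} holds by symmetry.

As in \cite{ghost}, we measure the lifetime of the bump by its residence time in the bottleneck,
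\[
t_b=\inf\{t:A_e(\ve t)\le-1\}.
\]
For $\sigma=0$, $\mu>0$ and $A_0=0$ we have $A(\tau)=-\sqrt{\mu/\kappa}\,\tan(\sqrt{\mu\kappa}\,\tau)$. Since $A'\le-\mu$, and $A_e=A+O(\ve)$ until $A=-2$, we obtain
\begin{equation}\label{tb}
t_b=\frac1{\ve\sqrt{\mu\kappa}}\arctan\sqrt{\kappa/\mu}+O(1).
\end{equation}

The value of $\kappa$ can be checked independently. For $w=\cos x$ on the ring of length $2\pi$, we have $a=\pi/4$, $\theta_c=1$ and $U=\psi_e=\sqrt2\cos x$. The stationary bumps are exactly $(\sqrt{1+\theta}\pm\sqrt{1-\theta})\cos x$. At $\mu=-1$ they equal $U\pm\ve\psi_e/\sqrt2+O(\ve^2)$. The amplitude equation must therefore have equilibria $\pm1/\sqrt2$, which forces $\kappa=2$, in agreement with \eqref{amp}. Equation (2.26b) of \cite{ghost} has equilibria $\pm1$. The factor is lost between (2.19) and (2.20) there, where the coefficient $U'(x)^{-2}$ of a $\delta'$ term is replaced by its value at the edge. This omits the last term of the identity $g\delta'=g(0)\delta'-g'(0)\delta$.

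\subsection{Smooth firing rates}

The noise-free equation is extended in \cite{ghost} to smooth rates. The standard argument for amplitude equations (see \cite{blomker}) proves this extension, and we include it for completeness. It is not used later.

Replace $H(u-\theta)$ by $F(u-\theta)$, where $F$ has three bounded derivatives, and write $f=F(\cdot-\theta_c)$. In this subsection $U$ is an even bump at the critical threshold $\theta_c$ of this model, and $\mathcal Lg=-g+w*[f'(U)g]$ acts on bounded continuous functions. Let $\psi_e,\psi_o$ be even and odd null vectors of $\mathcal L$, with $\varphi_j=f'(U)\psi_j\in L^1$ and $\langle\varphi_j,\psi_j\rangle\ne0$. Since $w*\varphi_j=\psi_j$, the projection
\[
Pg=\sum_{j=e,o}\frac{\langle\varphi_j,g\rangle}{\langle\varphi_j,\psi_j\rangle}\psi_j
\]
satisfies $P\mathcal L=\mathcal LP=0$. We assume a spectral gap: $\e^{t\mathcal L}(I-P)$ decays exponentially in operator norm.

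\begin{proposition}
Under these assumptions, let $\sigma=0$ and $u_0=U+\ve A_0\psi_e+O(\ve^2)$. Suppose that $A(0)=A_0$ and that on $[0,T]$
\[
A'=-\mu\frac{\langle\varphi_e,w*f'(U)\rangle}{\langle\varphi_e,\psi_e\rangle}+\frac{\langle\varphi_e,w*[f''(U)\psi_e^2]\rangle}{2\langle\varphi_e,\psi_e\rangle}A^2 .
\]
Then $u=U+\ve A(\ve t)\psi_e+O(\ve^2)$, uniformly in $x$ and in $t\le T/\ve$.
\end{proposition}

\begin{proof}
Let $g=u-U$ and $L=1+\sup|\psi_e|\max|A|$. While $\sup|g|\le L\ve$, Taylor's formula gives
\[
g_t=\mathcal Lg+w*\big[-\mu\ve^2f'(U)+\tfrac12f''(U)g^2\big]+O(\ve^3).
\]
Variation of constants and the gap give $(I-P)g=O(\ve^2)$. Write $Pg=\ve(\alpha_e\psi_e+\alpha_o\psi_o)$ and apply $P$ to the equation. By parity, in slow time $\alpha_o'=O(|\alpha_o|+\ve)$, and $\alpha_e$ satisfies the equation for $A$ with error $O(\alpha_o^2+\ve)$. Gronwall's inequality gives $\alpha_o=O(\ve)$ and then $\alpha_e=A+O(\ve)$. In particular the bound $L\ve$ is never reached.
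\end{proof}

\section{Noise near the saddle-node}\label{stoch}

The estimate \eqref{path} holds path by path, so the stochastic case needs only a bound on $z$. We take $\Omega$ compact until section \ref{line}.

\subsection{The stochastic amplitude equation}\label{samp}

Let $S_n=\sup_{0\le s\le1}\|B(n+s)-B(n)\|$. Then $\|B(t)-B(s)\|\le(t-s+3)\max_{n\le t}S_n$ for $s\le t$. Integration by parts gives
\[
z(t)=\sigma\e^{-t}B(t)+\sigma\int_0^t\e^{-(t-s)}[B(t)-B(s)]\,\d s,
\]
so $\|z(t)\|\le4\sigma\max_{n\le t}S_n$. Fernique's theorem states that a centered Gaussian element $X$ of a separable Banach space has $\E\e^{c\|X\|^2}<\infty$ for some $c>0$ \cite{dpz}. The identically distributed variables $S_n$ thus have Gaussian tails. By a union bound, for each $N$ there is $K_N$ such that
\begin{equation}\label{zbound}
\sup_{t\le\ve^{-2}}\|z(t)\|\le\zeta:=K_N\sigma|\ln\ve|^{1/2}\quad\text{with probability at least }1-\ve^N.
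\end{equation}
Here $\zeta=o(\ve)$, and $\xi=\sigma B$ gives $\xi_{e,o}=\nu B_{e,o}$. Hence \eqref{path} is \eqref{approx}.

The exponent $3/2$ can also be seen directly. Over a time $1/\ve$, noise adds a term of size $\sigma\ve^{-1/2}$ to $u(\pm a,t)$, and hence $\sigma\ve^{-3/2}$ to $A_e$. At $\sigma=\ve^{5/2}$, the limit of $A_e$ is therefore deterministic.

For such weak noise, the odd term in \eqref{approx} is no larger than the error. The sharper estimate \eqref{wander} recovers the diffusion law of \cite{ghost} at that scaling too. To prove it, let $u_0=U$ and $\omega(t)=\sup_{s\le t}|k_+(s)-k_-(s)|$. Reflection in $x$ exchanges $h_+$ and $h_-$ in \eqref{avg}, and $v_x$ is uniformly Lipschitz in $x$. So \eqref{phi} and \eqref{shift} give $\gamma_+-\gamma_-=O(\omega+\zeta)$. The two equations \eqref{amari} share the term $W(2a+k_++k_-)-\theta=O(\ve^2)$. Dividing them by $\gamma_\pm$ and subtracting,
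\[
w_0(\dot k_+-\dot k_-)=z(a,t)-z(-a,t)+O(\ve\zeta+\ve^2\omega).
\]
Since $\omega(0)=0$, this gives $\omega=O(\zeta/\ve)$ for $t\le T/\ve$, so the remainder is $O(\ve\zeta)$. Integrating and using \eqref{shift}, we find $w_0(h_+-h_-)=\xi(a,t)-\xi(-a,t)+O(\zeta)$. As $\Delta=(h_+-h_-)/2$, this is \eqref{wander}. Theorem \ref{main} is now proved on compact domains.

\subsection{Escape from the bottleneck}

Let $V(y)=\mu y+\kappa y^3/3$ be the potential of \eqref{amp}, and let $D=\nu^2D_e$. For $b>-A_0$, let $\tau_b$ be the first time that $A=-b$. When $D>0$, define
\[
\mathcal T_b(A_0)=\frac2D\int_{-b}^{A_0}\int_y^\infty\exp\Big[\frac{2(V(y)-V(s))}D\Big]\d s\,\d y .
\]
This is the classical mean first passage formula \cite{gardiner} used in \cite{ghost}. We show that it describes the field itself, on either side of the bifurcation.

\begin{corollary}\label{mfpt}
In the setting of Theorem \ref{main}, let $\nu$ be fixed, $D>0$ and $A_0>-1$. As $\ve\to0$, $\ve t_b$ converges in law to $\tau_1$, and for every $N>1$,
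\[
\ve\,\E\min(t_b,\ve^{-N})\longrightarrow\mathcal T_1(A_0).
\]
\end{corollary}

The cap $\ve^{-N}$ limits the contribution of rare paths that leave the neighborhood of the bump before $t_b$. We make no claim about the uncapped mean of $t_b$.

\begin{proof}
The function $\mathcal T_b$ solves $\frac D2\mathcal T''-V'\mathcal T'=-1$ and vanishes at $-b$. Its inner integral is $O(y^{-2})$ as $y\to\infty$, so $\mathcal T_b$ and $\mathcal T_b'$ are bounded on $[-b,\infty)$. The drift of $A$ is bounded above, so $A$ does not explode before $\tau_b$. Dynkin's formula now gives $\E\tau_b=\mathcal T_b(A_0)$. In particular $\E(\tau_{1+\eta}-\tau_{1-\eta})\to0$ as $\eta\to0$.

The law of $(A,B_o)$ does not depend on $\ve$. Evaluating \eqref{approx} at $\pm a$, with $T$ and $M$ arbitrarily large, shows that $\tau_{1-\eta}\le\ve t_b\le\tau_{1+\eta}$ with probability tending to one, for each small $\eta>0$. This proves convergence in law. For the means, it suffices to bound the second moment of $X=\ve\min(t_b,\ve^{-N})$.

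Use \eqref{slow} with $T=\ve^{-1/8}$ and $L=K_1T$. Let $\mathcal G$ be the event that \eqref{zbound} holds with $2N$ in place of $N$, and that $|B_e|+|B_o|\le T$ on $[0,T]$. Then $\P(\mathcal G^c)=O(\ve^{2N})$. On $\mathcal G$ the remainders in \eqref{slow} are at most $1$ for small $\ve$. Before time $\ve t_b$, that equation gives
\[
-1\le A_e\le A_0+(|\mu|+\nu)T+1,\qquad |A_o|\le\nu T+1 .
\]
For large $K_1$ the bound $L$ is thus not reached, and \eqref{slow} holds on $\mathcal G$ up to $\min(T,\ve t_b)$.

On an interval $[n,n+2]$ in this range, put $\beta=\nu[B_e-B_e(n)]$ and $Y=A_e-\beta-R_e$. Then $Y'=-\mu-\kappa A_e^2$. If $|\beta|\le1$ on $[n,n+1]$, then $|Y-A_e|\le2$ there, and so
\[
Y'\le|\mu|+4\kappa-\kappa Y^2/2 .
\]
Whatever the value of $Y(n)$, this forces $Y(n+1)\le K_2:=\sqrt{2|\mu|/\kappa+8}+2/\kappa$. Hence $Y(n+2)\le K_2+|\mu|$. If also $\beta(n+2)\le-K_2-|\mu|-2$, then $A_e(n+2)\le-1$.

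The two conditions on $\beta$ hold together with a probability $q>0$ that does not depend on $n$ or $\ve$, and they are independent for distinct even $n$. Therefore $\P(\mathcal G,\ \ve t_b>2j)\le(1-q)^j$ for $2j\le T$, and
\[
\E X^2\le O(1)+\ve^{2-2N}\big[(1-q)^{T/2-1}+\P(\mathcal G^c)\big]=O(1).\qedhere
\]
\end{proof}

\subsection{Noise on the whole line}\label{line}

Stationary noise on $\R$ is typically unbounded, so it activates distant regions. We check that they have a negligible effect. Fix $J=[-\ell,\ell]$ with $\ell\ge4a$, and let
\[
G(x,t)=\int_0^t\e^{-(t-s)}\int_{\R\setminus J}w(x-y)H(u(y,s)-\theta)\,\d y\,\d s .
\]
On $J$, the field solves \eqref{duh} with domain $J$ and forcing $z+G$. Let $t_*$ be the first time at which $u(y,t)\ge\theta$ for some $y$ with $2a\le|y|\le\ell$.

For $x\notin J$ and $t\le t_*$, condition (ii) shows that $U(x)$ and the input from $J$ are both nonpositive. Thus $u(x,t)\le O(\ve)+z(x,t)+G(x,t)$. So $u(x,t)\ge\theta$ requires $z(x,t)\ge\theta_c/3$ or $G(x,t)\ge\theta_c/3$. Put
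\[
m(t)=\sup_{x\notin J,\ s\le t}\P\big(u(x,s)\ge\theta,\ s\le t_*\big).
\]
The variable $z(x,t)$ is centered Gaussian with variance $O(\sigma^2)$, and $\E[|G(x,t)|;\,t\le t_*]\le\|w\|_{L^1}\int_0^tm$. By Markov's inequality, $m(t)\le\e^{-2c/\sigma^2}+K\int_0^tm$ for some $c,K>0$. Since $\sigma^2=O(\ve^3)$, Gronwall's inequality gives $m(\ve^{-2})\le\e^{-c/\sigma^2}$. The integrable bound on $|w|+|w'|$ then yields
\[
\E\sup_{t\le\min(t_*,\ve^{-2})}\|G(t)\|_{C^1(J)}=O\big(\ve^{-2}\e^{-c/\sigma^2}\big).
\]
This supremum is therefore at most $\sigma\ve^2$, except with probability smaller than any power of $\ve$. In that case $G$ changes both $z$ and $\xi$ by $O(\sigma)$, which all the remainders above absorb. Finally, Proposition \ref{core} on $J$ shows that the active set in $J$ remains an interval with edges near $\pm a$. So $t_*$ is not reached while $|p_\pm|\le r$. The proofs of Theorem \ref{main} and Corollary \ref{mfpt} now apply on $J$, which completes them on the line.

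\section{Discussion}

The amplitude equation is the Taylor expansion of $W$ at its maximum, inserted in Amari's equation for the edges. The derivation in \cite{ghost} uses an ansatz, the null space of an adjoint operator, a solvability condition, and the distribution $H''(U-\theta_c)$. None of these is needed for Theorem \ref{main}. A formal expansion of the frozen-slope equation (2.21) of \cite{kpk} would also produce our value of $\kappa$. Two observations turn that calculation into a proof. First, \eqref{avg} expresses $v$ as an average of nearly critical bumps, which controls its slopes with no evolution equation for them. Second, the edges of $v$ are differentiable in time, so there are no It\^o terms to discard.

The balance $\sigma\sim|\theta-\theta_c|^{3/4}$ agrees with the known scaling of the scalar noisy saddle-node \cite{llb}. Rigorous reductions of stochastic neural fields, such as \cite{im,ks}, treat stable patterns with smooth firing rates. We know of no earlier error estimate for the Heaviside field at the saddle-node. Our argument does not cover noise that is rough in space, since the active set then need not be an interval. It also stops at the exit from the bottleneck, and does not follow the collapse of the bump afterwards.

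\end{document}
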